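# How much noise makes strong Nash equilibrium easy? Tight exponents and a threshold at log m bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a strong Nash equilibrium (SNE) is NP-hard, but continuous payoff noise of any magnitude makes it easy. We ask how many random bits this takes. Fix the number of agents, give each $m$ actions, and perturb each payoff independently by noise that is uniform on $Q$ equally spaced values. With two agents, an always-correct algorithm runs in expected time $m^{O(\lceil\log m/\log Q\rceil)}$, so one bit per payoff gives quasi-polynomial time. With three or more agents, the time is $m^{O(\kappa)}$ with high probability, where $\kappa$ is the least positive integer with $(\kappa Q/m)^\kappa\ge m$. Under the randomized exponential time hypothesis, both exponents are optimal up to constant factors once they exceed a fixed constant. These lower bounds use noise of constant magnitude for two agents and of inverse-polynomial magnitude otherwise. With three or more agents there is a sharp threshold even at small constant magnitude: $(1+\varepsilon)\log_2 m$ bits per payoff give polynomial time with high probability, while $(1-\varepsilon)\log_2 m$ bits do not unless NP = RP.

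## 1 Introduction

Nash equilibrium (NE) protects a strategy profile against deviations by single agents. *Strong Nash equilibrium* (SNE) protects it against deviations by coalitions as well [Aumann, 1959]. A game need not have an SNE. Deciding whether it has one is NP-complete with two agents [Conitzer and Sandholm, 2008; Gatti et al., 2013a] and $\exists\mathbb R$-complete with three [Berthelsen and Hansen, 2020].

The two concepts react differently to noise. Finding an NE remains PPAD-hard, under randomized reductions, after perturbations of small constant magnitude [Boodaghians et al., 2020]. SNEs, however, are generically pure [Dubey, 1986]. Gatti et al. [2013b] observed that the payoffs on the support of a 2-agent SNE are collinear, and used this to place SNE finding in smoothed polynomial time. Braggion et al. [2015] proved collinearity in full and showed that the geometry changes with three agents. Both papers spell out an algorithm for two agents and give measure-zero arguments for more.

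The running time obtained by Gatti et al. is independent of the magnitude of the noise. Their analysis uses only that exact coincidences have probability zero, so it says nothing about noise of finite precision. This suggests that the resource being spent is the *number of values* the noise can take. Discrete noise has been studied for condition numbers [Tao and Vu, 2010], in smoothed complexity theory [Bläser and Manthey, 2012], and for pure NEs of random games [Amiet et al., 2019]. We know of no earlier work on how much of it SNE needs.

Our contributions, for a fixed number $n$ of agents, are the following.

- We bound the supports of SNEs by two parameters that an algorithm can compute and that discrete noise controls.
- We construct games whose hardness survives discrete noise.
- We show that the smoothed complexity is $m^{\Theta(\kappa_n)}$, where the order of $\kappa_n$ is illustrated in Table 1. The upper bound holds in expectation for $n=2$ and with high probability for $n\ge3$. The lower bound assumes the randomized exponential time hypothesis and that $\kappa_n$ exceeds a constant. It uses magnitude $1/40$ for $n=2$ and $m^{-6}$ for $n\ge3$.
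- For $n\ge3$ and small constant magnitude, we show that the problem remains NP-hard under randomized reductions when $Q\le m^{1-\varepsilon}$.

| Noise values $Q$ | Two agents | Three or more agents |
|---|---|---|
| $2$ | $\log m$ | $m$ |
| $m^a$, $0<a<1$ | $1/a$ | $m^{1-a}$ |
| $m$ | $1$ | $\log m/\log\log m$ |
| $m^{1+\varepsilon}$, $0<\varepsilon\le1$ | $1$ | $1/\varepsilon$ |

*Table 1: Order of the exponent $\kappa_n$.*

The columns differ for the following reason. Discrete noise leaves an agent with about $m/Q$ tied actions over which she can randomize. Keeping one other agent from deviating imposes linear constraints on her strategy. Keeping two others from deviating together imposes nonconvex constraints, and these can encode satisfiability.

## 2 Preliminaries

Agent $i\in\{1,\dots,n\}$ has a set $A_i$ of $m>n$ actions and a payoff function $U_i$, extended multilinearly to mixed profiles $\mathbf x$. We write $U=(U_1,\dots,U_n)$ and denote the support of $\mathbf x_i$ by $S_i$. A deviation by a coalition is a choice of independent mixed strategies for its members. It is *profitable* if every member strictly gains. An SNE is a profile with no profitable deviation. In particular, it is an NE and is weakly Pareto efficient among mixed profiles.

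Logarithms are binary and constants may depend on $n$. Upper bounds on time omit a factor polynomial in the bit length of the payoffs. Equilibria are output as real algebraic numbers.

We use two models of noise.

- A *$(\sigma,Q)$-perturbation* starts from a base game with payoffs in $[-1,1]$. It adds to each payoff an independent uniform draw from $Q\ge2$ equally spaced points of $[-\sigma,\sigma]$, endpoints included.
- More generally, a random game is *$Q$-diffuse* if its payoffs are independent and none takes any single value with probability above $1/Q$.

The lower bounds use the first model and the upper bounds the second. With $t$ ranging over the positive integers, the exponents are

$$\kappa_2=\min\{t:Q^t\ge m\},\qquad \kappa_n=\min\{t:(tQ/m)^t\ge m\}\quad(n\ge3).$$

Both are at most $m$.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $\ell$ clauses in time $O(2^{\delta\ell})$. This form, in terms of clauses, follows from the usual one by sparsification [Impagliazzo et al., 2001].

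We also use two standard results.

**(F1)** Consider a quantifier-free formula over the reals with $p$ polynomials of bounded degree in $k$ variables. One can decide whether it has a solution, and find one, in time $(2p)^{O(k)}$ times a polynomial in its length [Basu et al., 2006, Ch. 13].

**(F2)** There is a constant $c_0\ge2$ with the following property. For every distribution on $\mathbb R^{2d}$, with probability at least $0.99$, a sample of at least $c_0d$ independent points meets every closed halfspace of probability at least $1/4$ [Blumer et al., 1989].

## 3 Characterization of the supports of SNEs

For two agents we use the known geometry.

**Theorem 3.1** ([Gatti et al., 2013b; Braggion et al., 2015, Theorem 3.1 and §3.2]). *In every SNE of a 2-agent game, the points $U(a,b)$ with $(a,b)\in S_1\times S_2$ lie on a line.*

Let $\alpha$ be the largest $K$ such that some $K\times K$ subgame has collinear payoff pairs. Then every SNE has $\min(|S_1|,|S_2|)\le\alpha$.

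For more agents we work in a larger space, of constant dimension $\nu=n(n+1)^{n-1}$. A *box* for agent $i$ is a product $R=\prod_{j\ne i}R_j$ with $R_j\subseteq A_j$ and $|R_j|=n+1$. The *slice* of $a\in A_i$ is the vector in $\mathbb R^\nu$ that lists all agents' payoffs on $\{a\}\times R$.

**Theorem 3.2.** *For every SNE $\mathbf x$ and every agent $i$, there is a box for which the slices of the actions in $S_i$ lie on an affine hyperplane.*

*Proof.* By Carathéodory's theorem, any agent's strategy can be replaced by one with at most $n+1$ actions without changing the payoff vector. This support reduction is familiar from SNE verification [Gatti et al., 2013a; Berthelsen and Hansen, 2020]. Apply it to each $j\ne i$ in turn. The resulting profile $\mathbf x'$ is still weakly Pareto efficient, and $\mathbf x'_{-i}$ is supported in a box.

The convex hull of the points $U(a,\mathbf x'_{-i})$, $a\in S_i$, therefore misses $U(\mathbf x)+\mathbb R^n_{>0}$. Separation gives $\lambda\ne0$ with

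$$\lambda\cdot U(a,\mathbf x'_{-i})\le\lambda\cdot U(\mathbf x)\qquad(a\in S_i).$$

Averaging with the positive weights $x_i(a)$ gives equality, so each inequality is an equality. The left side is a nonzero linear functional of the slice of $a$. □

Let $\omega$ be the largest number of actions of one agent whose slices, for some box, lie on a hyperplane. Then every support of every SNE has size at most $\omega$.

**Lemma 3.3.** *In a $Q$-diffuse game, for all integers $K\ge2$ and $r\ge1$,*

$$\Pr[\alpha\ge K]\le m^{2K}K^4Q^{2-K^2}\qquad(n=2),\tag{1}$$

$$\Pr[\omega\ge\nu+r]\le n\,m^{n^2+\nu}\left(\frac{3m}{rQ}\right)^r.\tag{2}$$

*Proof.* Consider $M$ vectors in $\mathbb R^e$ whose coordinates are distinct payoff entries. Each lies on a fixed hyperplane with probability at most $1/Q$: condition on all coordinates except one that has a nonzero coefficient.

If $e+r$ of the vectors lie on a hyperplane, then the affine hull of some $e$ of them contains the other $r$. The hull of any $e$ vectors lies in a hyperplane. Conditioning on those vectors bounds the probability by $M^e\binom{M-e}{r}Q^{-r}$.

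For (1), take $e=2$, $M=K^2$ and $r=K^2-2$, and sum over subgames. For (2), take $e=\nu$ and $M=m$, and sum over the at most $nm^{n^2}$ boxes. □

## 4 Hard-to-solve instances under discrete noise

Say that a construction *encodes* a 3-CNF formula $\varphi$ if it runs in randomized time polynomial in $m$ and has the following property. With probability at least $0.9$, the $(\sigma,Q)$-perturbation of its output has an SNE if and only if $\varphi$ is satisfiable.

### 4.1 Two agents

We combine two standard devices. One is a consistency game for satisfiability, in the spirit of Conitzer and Sandholm [2008]. The other is generalized matching pennies [Chen et al., 2009]. To withstand noise, we add so many copies of each deviation that one of them receives the largest possible noise against any given small support.

**Theorem 4.1.** *There are constants $c_1,\kappa_0>0$ such that, if $\kappa_2\ge\kappa_0$ and $\sigma\le1/40$, every formula with at most $c_1\kappa_2\log m$ clauses can be encoded by a 2-agent game.*

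*Proof.* Put

$$k=2\left\lfloor\frac{\log m}{26\log Q}\right\rfloor,\qquad g=\left\lfloor\frac{k\log Q}{6}\right\rfloor.$$

Then $k$ is large and even, $Q^{13k}\le m$, and $(k-1)g=\Theta(\kappa_2\log m)$. Split the clauses into $k$ sets of size at most $g$, leaving the last set empty.

A *label* of *color* $i$ is an assignment to the variables of set $i$ that satisfies its clauses. There is at least one label, and there are at most $k8^g\le Q^k$. Two labels are *compatible* if they agree on their common variables.

*The game.* Each agent has $Q^{3k}$ copies of every label. These are her *main* actions. Her remaining actions are *tests*, divided as evenly as possible among the types $(i,e)\in\{1,\dots,k\}\times\{\pm1\}$. Each type has at least $Q^{12k}$ copies.

Let $M_1(i,j)=-M_2(i,j)=\mathbf 1[i=j]-1/k$. Agent $p$ receives:

| Own action | Against a main action of color $j$ | Against a test |
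|---|---|---|
| Main, color $i$ | $M_p(i,j)-\mathbf 1[\text{incompatible}]$ | $-10$ |
| Test $(i,e)$ | $2M_p(i,j)+5e(-1)^j$ | $-9$ |

The base game is this table divided by 10. We work in the units of the table and subtract $10\sigma$ from every payoff. The noise then lies in $[-1/2,0]$. Call a payoff *clean* if its noise is 0, which has probability $1/Q$.

Against a main action, a main action now earns less than $2.5$ in absolute value. A test earns strictly between $2.5$ and $7.5$ in absolute value.

*If $\varphi$ is satisfiable, there is an SNE.* Take the $k$ labels of a satisfying assignment and fix one copy of each for agent 1. Except with probability $k\exp(-Q^k)$, agent 2 has one copy of each such that all payoffs of the resulting $k\times k$ subgame are clean.

Uniform play on this subgame gives payoffs $(0,0)$. Every unilateral deviation gives at most 0, because $\sum_jM_p(i,j)=\sum_j(-1)^j=0$. Every cell has $U_1+U_2\le0$, so no joint deviation is profitable.

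*If there is an SNE, $\varphi$ is satisfiable.* Let $K=10k$. We assume two events.

- **(E1)** No $K\times K$ subgame of main actions is collinear. Each agent has at most $Q^{4k}$ main actions, so by (1) this fails with probability at most $K^4Q^{2-20k^2}$.
- **(E2)** For each agent, each test type, and each set of at most $K$ main actions of the opponent, some copy of the test gives its owner clean payoffs against the whole set. This fails with probability at most $4kQ^{40k^2}\exp(-Q^{2k})$.

Both bounds tend to 0 as $k$ grows, uniformly in $Q$. Let $\mathbf x$ be an SNE and let $\Lambda$ be a line given by Theorem 3.1.

1. *Each agent uses a main action.* If one agent uses only tests, the other's best responses are tests. Both then earn at most $-9$, and any pair of main actions is a profitable deviation.

2. *Neither agent uses a test.* Suppose agent 1 uses a main action $a$ and a test $a'$. The points $U(a,\mathbf x_2)$ and $U(a',\mathbf x_2)$ lie on $\Lambda$ and have the same first coordinate. Their second coordinates are at least $-7.5$ and at most $-9$, respectively. Hence $\Lambda$ is vertical. But $|U_1(a,b)|<2.5<|U_1(a',b)|$ for a main action $b\in S_2$, a contradiction. The argument for agent 2 is symmetric.

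3. *One agent uses every color.* By (E1), one support has fewer than $K$ actions. Say it is $S_2$, the other case being symmetric. Let $q_j$ be the probability that agent 2 gives to color $j$, and put $\mu=\max_i\sum_jM_1(i,j)q_j$. Then $\mu\ge0$, with equality only if $q$ is uniform. Every main action earns at most $\mu$. By (E2), a test with a suitable sign $e$ earns at least $2\mu$. Hence $\mu=0$, $q$ is uniform, and agent 1 earns 0. It follows that all pairs in $S_1\times S_2$ are compatible and that $U_1$ is clean on them.

4. *So does the other.* Fix $a\in S_1$, and compare an action in $S_2$ of the same color with one of another color. The values of $U_1$ differ by 1, and those of $U_2$ by at least $1/2$. Thus $U_2$ is a nonconstant affine function of $U_1$ along $\Lambda$. Agent 2's indifference now implies that $U_1(\mathbf x_1,b)$ is the same for all $b\in S_2$. This value is the probability that agent 1 gives to the color of $b$, minus $1/k$. So she too is uniform over colors.

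Choose one label of each color from each support. The two labels of any color are compatible and have the same variables, so they coincide. We obtain $k$ pairwise compatible labels, which together satisfy $\varphi$. □

### 4.2 Three or more agents

In the equilibria we construct, only agent 1 randomizes. Her strategy selects a point $y$, and agents 2 and 3 can deviate together unless $y$ describes a satisfying assignment.

A *block* is a square bimatrix game for agents 2 and 3 whose entries $(f_2,f_3)$ are affine functions of $y$. The next lemma uses the classical lifting $z\mapsto(z,z^2)$ to make almost all constraints linear, so that they fit in one block with few actions.

**Lemma 4.2.** *Let $\varphi$ have $\ell$ clauses and at most $dg$ variables, and let $D=2^g\ge2$. One can construct $d$ blocks of side 2 and one of side at most $\lceil(d(D+1)+\ell D^3)^{1/2}\rceil$, with $y\in\mathbb R^{2d}$. Each entry has $O(1)$ nonzero coefficients, all integers of size $O(D^2)$. Moreover:*

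*(a) If $\varphi$ is satisfiable, there is $y^*\in[1,D^2]^{2d}$ such that each block has a weight $\theta\in[0,1]$ with $\theta f_2(y^*)+(1-\theta)f_3(y^*)\le-1$ in all its cells.*

*(b) If $\varphi$ is unsatisfiable, then for every $y$ some block has a mixed profile that gives both agents at least 1.*

*Proof.* Identify assignments with points $z\in\{1,\dots,D\}^d$, each coordinate representing $g$ variables. Write $y=(z,w)$. Form the following affine functions $\psi$:

- $z_i-1$ and $D-z_i$, for each $i$.
- $w_i-(2c+1)z_i+c(c+1)$, for each $i$ and each $c\in\{1,\dots,D-1\}$.
- $\sum_{r=1}^3(w_{i_r}-2c_rz_{i_r}+c_r^2)-1$, for each clause. Here $i_1,i_2,i_3$ are the coordinates containing its variables, with repetitions allowed. The triple $(c_1,c_2,c_3)$ ranges over the values that assignments falsifying the clause take on these coordinates.

Fill the large block with the pairs $(-200\psi-1,-200\psi-1)$, using each at least once. Let $E=1600D^2$. The $i$th small block has two identical columns, and agent 2 chooses between the rows

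$$(Ew_i-1,\ -Ez_i-1)\qquad\text{and}\qquad(-Ez_i-1,\ E-1).$$

For (a), take a satisfying $z$ and set $w_i=z_i^2$. Every $\psi$ is nonnegative, which handles the large block. For the $i$th small block take $\theta=1/(1+z_i)$.

For (b), let $\eta=1/100$. If some $\psi(y)\le-\eta$, its cell gives both agents at least 1. So assume that every $\psi(y)>-\eta$. In particular, $1-\eta<z_i<D+\eta$.

Suppose that $w_i\ge z_i^2+\eta$ for some $i$. Give the rows of the $i$th block weights $1$ and $z_i+\eta/(4D)$, whose sum is at most $2D$. The weighted sums of $f_2+1$ and $f_3+1$ are at least $E\eta/2$ and $E\eta/(4D)$. After normalization, both agents get at least $E\eta/(8D^2)-1=1$.

Otherwise $w_i<z_i^2+\eta$ for all $i$. Then $(z_i-c)(z_i-c-1)>-2\eta$ for all $i$ and $c$, so each $z_i$ is within $4\eta$ of $\{1,\dots,D\}$. The rounded assignment falsifies a clause. The corresponding $\psi(y)$ is less than $3(16\eta^2+\eta)-1<-\eta$, a contradiction. □

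We place the blocks inside a prisoner's dilemma, so that they can be used in deviations but never in equilibria.

**Definition 4.3 (Dilemma game).** Let $T,B\ge1$ and $L=16nTB$.

- Agent 1 always has base payoff 0. Each of her actions $a_1$ carries a vector $v(a_1)\in\mathbb R^{2d}$.
- Each agent $i\ge4$ gets 0 from a *default* action and $-L$ from any other.
- Agents 2 and 3 have the same action set, partitioned into *groups*. A group is either a block or a single action called a *home*. Each of these two agents receives:

| Own action | Partner's action | Base payoff |
|---|---|---|
| Any | In the same group | A *diagonal payoff* in $[-T/4,T/4]$, which may depend on $a_1$ |
| A home | In a block | $T$ |
| A home | Another home | $-L$ |
| In a block | Outside that block | $-2L$ |

Division by $2L$ puts all payoffs in $[-1,1]$. We work before this division, so the noise has magnitude $s=2L\sigma$. We require $s\le T/4$.

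After any such perturbation, homes strictly dominate block actions and defaults are strictly dominant. Hence, in every NE, agents $2,\dots,n$ use only homes and defaults.

Call a pure profile of agents $2,\dots,n$ *regular* if agents 2 and 3 play in the same group and the others play their defaults. Write $\mathbf h$ for the regular profile at home $h$.

**Lemma 4.4.** *In a perturbed dilemma game, suppose that $\mathbf x=(\mathbf x_1,\mathbf h)$ gives agent 1 payoff $s$. Define the gains $G_i(\mathbf a)=U_i(\mathbf x_1,\mathbf a)-U_i(\mathbf x)$. Then $\mathbf x$ is an SNE provided that:*

*(i) $G_i\le B$ on regular profiles for every $i\ge2$;*

*(ii) each group other than $h$ has a weight $\theta\in[0,1]$ with $\theta G_2+(1-\theta)G_3\le-1$ on its regular profiles.*

*Proof.* Suppose that a coalition $C$ has a profitable deviation. Agent 1 already has the largest possible payoff, so $1\notin C$.

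All gains are at most $2T$. In every irregular profile that $C$ can reach, some member of $C$ has base payoff at most $-L$. This member is an agent who left her default, an agent in a block, or an agent who moved to another home. The total gain of $C$ at such a profile is at most $-L+2nT\le-L/2$.

Let $\rho$ be the probability of an irregular profile under the deviation. The expected total gain is positive and at most $nB-\rho L/2$. Hence $\rho<1/(8T)$.

Let $p_\beta$ and $q_\beta$ be the probabilities that agents 2 and 3 give to group $\beta$. Since $\sum_\beta p_\beta q_\beta\ge1-\rho$, some group has $p_\beta\ge1-\rho$. Its regular profiles have total probability at least $1-2\rho$.

If $\beta\ne h$, both agents belong to $C$. By (ii), a weighted average of their gains is at most $-(1-2\rho)+4\rho T<0$, a contradiction.

If $\beta=h$, then $q_h\ge1/2$. The regular profiles other than $\mathbf h$ have probability at most

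$$(1-p_h)(1-q_h)\le(1-p_h)q_h\le\rho.$$

Gains vanish at $\mathbf h$, so the expected total gain is at most $\rho(nB-L/2)\le0$. This is again a contradiction. □

**Theorem 4.5.** *For each $n\ge3$ there are constants $c_1,\kappa_0>0$ such that, if $\kappa_n\ge\kappa_0$ and $\sigma\le m^{-6}$, every formula with at most $c_1\kappa_n\log m$ clauses can be encoded by an $n$-agent game.*

*Proof.* Since $m\ge\kappa_n\ge\kappa_0$, we may assume that $m$ is large. Put

$$t=\lfloor(\kappa_n-1)/4\rfloor,\qquad d=\lfloor t/c_0\rfloor,\qquad g=\lfloor(\log m)/8\rfloor.$$

Apply Lemma 4.2 to a formula with at most $dg/3=\Theta(\kappa_n\log m)$ clauses. The blocks use at most $2d+\lceil m^{3/4}\rceil\le m/2$ actions. Make the remaining actions homes, numbered $1,2,\dots$.

Draw the vectors $v(a_1)$ independently and uniformly from $\{-r,r\}^{2d}$, where $r=2dD^2$. Home $h$ has diagonal payoffs $(2h,-2h)$. A block cell has diagonal payoffs $3m\,(f_2,f_3)$, evaluated at $v(a_1)$.

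We can take $B=T=O(mdD^4)=O(m^{5/2})$. Thus $L=O(m^5)$ and $s\le1/2$.

*If $\varphi$ is unsatisfiable, there is no SNE.* In an NE, agents 2 and 3 each earn at most $2m+1/2$. Apply Lemma 4.2(b) at $y=\sum_{a_1}x_1(a_1)v(a_1)$. The resulting deviation gives each of them at least $3m-1/2$.

*If $\varphi$ is satisfiable, there is an SNE.* Call $a_1$ *top* at $h$ if $U_1(a_1,\mathbf h)=s$. The numbers of top actions at different homes are independent binomial variables with parameters $(m,1/Q)$. We claim that each is at least $t$ with probability at least $m^{-1/4}$.

If $t\le m/Q$, the probability is at least $1/2$, because a binomial median is at least the integer part of the mean. Otherwise, take $t$ disjoint sets of $\lfloor m/t\rfloor$ actions. Each contains a top action with probability at least $m/(4tQ)$. All of them do with probability at least $(m/(4tQ))^t$, which exceeds $m^{-1/4}$ because $4t<\kappa_n$.

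There are at least $m/2$ homes, so with probability at least $0.99$ one of them has at least $t$ top actions. Let $h$ be the first. The vectors of its top actions are still independent and uniform, since the noise is independent of them.

For every $u\ne0$,

$$\Pr\big[u\cdot v\ge r\|u\|_\infty\big]\ge1/4.$$

Indeed, a largest term is positive with probability $1/2$, and the sum of the others is independent and symmetric. By (F2), with probability at least $0.99$ the vectors of the top actions meet all these halfspaces. By separation, their convex hull then contains the $\ell_1$-ball of radius $r$, and hence the point $y^*$ of Lemma 4.2(a).

Let $\mathbf x_1$ be a mixture of top actions with mean vector $y^*$. Condition (i) of Lemma 4.4 holds because $B=T$. At any other home, one of agents 2 and 3 gains at most $-2+2s\le-1$. In a block, the weighted gain is at most $-3m+2m+2s\le-1$. So (ii) holds, and $(\mathbf x_1,\mathbf h)$ is an SNE. □

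When ties are plentiful, noise of constant magnitude can be averaged away. Copying actions for this purpose is an idea of Boodaghians et al. [2020].

**Theorem 4.6.** *For each $n\ge3$ there is a constant $\sigma_n>0$ with the following property. For each $\varepsilon\in(0,1)$ there is an integer $c$ such that every formula with $\ell$ clauses, $\ell$ large, can be encoded with $m=\ell^c$, $\sigma=\sigma_n$ and any $Q\le m^{1-\varepsilon}$.*

*Proof.* Apply Lemma 4.2 with $g=1$ and $d=3\ell$. Divide agent 1's actions as evenly as possible into $2d+1$ classes. Their vectors are 0 and $8d$ times the unit vectors. The convex hull of these vectors contains $[1,4]^{2d}$.

Use one home $h$, with diagonal payoffs $(-s,-s)$. Fill the other $m-1$ actions with copies of the $O(d)$ block actions, at least $\sqrt m$ of each. Copies stay in the group of their original. A block cell has diagonal payoffs $4(f_2,f_3)$, evaluated at $v(a_1)$.

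We can take $T=O(d)$. Let $B$ be an absolute constant that bounds $4|f_i(y)|+2$ for all entries and all $y\in[1,4]^{2d}$. With $\sigma_n=1/(128nB)$ we have $s=T/4$.

By Hoeffding's inequality, a fixed average of independent noise terms, with all weights at most $m^{-\varepsilon/2}$, leaves $[-1,1]$ with probability at most

$$2\exp\!\big(-m^{\varepsilon/2}/(2s^2)\big).\tag{3}$$

For large $c$, this permits a union bound over polynomially many averages.

*If $\varphi$ is unsatisfiable, there is no SNE.* Fix the defaults. For each $a_1$ and each original block cell, average the noise of agent 2, and that of agent 3, over all copies of the cell. By (3), with high probability all these averages lie in $[-1,1]$.

In any NE, agents 2 and 3 play $h$ and earn at most 0. They can instead play the profile of Lemma 4.2(b), spreading each action uniformly over its copies. Each then earns at least 3.

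*If $\varphi$ is satisfiable, there is an SNE.* Call $a_1$ *good* if, at $(a_1,\mathbf h)$, agent 1's noise is $s$ and every other agent's noise is at least $s-1$. This has probability at least $Q^{-1}(2s+1)^{1-n}$. For large $c$, each class has at least $2m^{\varepsilon/2}$ good actions in expectation. By Chernoff's bound, with high probability every class has at least $m^{\varepsilon/2}$.

Choose $\mathbf x_1$ with mean vector $y^*$, supported on good actions and uniform on them within each class. This strategy depends only on the noise at $\mathbf h$. So by (3), with high probability all its noise averages at other profiles lie in $[-1,1]$.

At $(\mathbf x_1,\mathbf h)$, every agent earns at least $-1$. On regular block profiles, therefore, $G_i\le4f_i(y^*)+2$ for $i=2,3$, and $G_i\le2$ for $i\ge4$. Lemma 4.4 applies. □

## 5 Smoothed complexity of SNE finding under discrete noise

**Theorem 5.1.** *For each fixed $n$ there is a deterministic algorithm that, on every game, returns an SNE or correctly reports that none exists. There is a constant $c$ such that its running time $\tau$ on a $Q$-diffuse game satisfies:*

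*(a) For $n=2$, $\mathbb E[\tau]\le m^{c\kappa_2}$.*

*(b) For $n\ge3$, $\Pr[\tau>m^{cj\kappa_n}]\le m^{-j}$ for every integer $j\ge1$. If $Q\ge m^c$, then also $\mathbb E[\tau]\le m^c$.*

*Proof.* The algorithm has three steps.

> **Algorithm 1**
> 1. Compute $\alpha$ if $n=2$, and $\omega$ otherwise.
> 2. Search the supports allowed by Section 3, as described below. Return any SNE found.
> 3. If none is found, report non-existence.

The properties defining $\alpha$ and $\omega$ pass to subsets and can be tested by linear algebra. Testing sets in order of size completes Step 1 in time $m^{O(\alpha)}$ or $m^{O(\omega)}$.

*Two agents.* Only one support is known to be small. We try both agents in this role and describe the case of agent 2. For each nonempty $S\subseteq A_2$ with $|S|\le\alpha$, enumerate the $m^{O(\alpha)}$ vertices of

$$P_S=\{(\mathbf x_2,u_1):\ \mathbf x_2\text{ is a strategy on }S,\ \ U_1(a,\mathbf x_2)\le u_1\text{ for all }a\}.$$

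At each vertex, solve a linear program that maximizes $u_2$ over pairs $(\mathbf x_1,u_2)$. It requires $\mathbf x_1$ to be supported on best responses to $\mathbf x_2$, and $U_2(\mathbf x_1,b)\le u_2$ for all $b$, with equality on $S$. If it is feasible, the optimum gives an NE with payoffs $(u_1,u_2)$. Test whether this NE is strong, which takes polynomial time [Gatti et al., 2013a].

To see that this suffices, let $\mathbf x^*$ be an SNE in which agent 2 has support $S$. Consider the face of $P_S$ on which the constraints for the support of $\mathbf x_1^*$ are tight. It is nonempty and bounded, and it has a vertex with $u_1\ge U_1(\mathbf x^*)$. At this vertex $\mathbf x_1^*$ is feasible for the linear program, so $u_2\ge U_2(\mathbf x^*)$. The NE found is therefore weakly Pareto efficient, and hence strong.

Thus $\tau\le m^{c_2\alpha}$ for some integer constant $c_2$. By (1), $\Pr[\alpha\ge K]\le(m^4Q^{-K/2})^K$ for $K\ge2$. With $K_0=2(c_2+5)\kappa_2$, we obtain

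$$\mathbb E[\tau]\le m^{c_2K_0}+\sum_{K>K_0}m^{-K}.$$

*Three or more agents.* Enumerate all support profiles with sizes at most $\omega$. By Carathéodory's theorem, a coalition with a profitable deviation has one in which each member uses at most $n+1$ actions.

Fix a coalition $C$ and such sets of actions. The absence of a profitable deviation is a first-order statement of constant size about the numbers $U_i(\mathbf a_C,\mathbf x_{-C})-U_i(\mathbf x)$. By Tarski's theorem, it is equivalent to a fixed quantifier-free formula in those numbers.

The SNEs with a given support profile are therefore described by $m^{O(1)}$ polynomials of bounded degree in at most $n\omega$ variables. By (F1), $\tau\le m^{c_2\omega}$ for some constant $c_2$.

Bound the prefactor in (2) by $m^{c_3}$, with $c_3$ an integer, and take $r=3(j+c_3)\kappa_n$. Then

$$\Pr[\omega\ge\nu+r]\le m^{c_3}\left(\frac{m}{\kappa_nQ}\right)^r\le m^{c_3-3(j+c_3)}\le m^{-j}.$$

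This is the tail bound. Finally, (2) gives

$$\mathbb E[\tau]\le m^{c_2\nu+c_3}\sum_{r\ge0}(3m^{c_2+1}/Q)^r,$$

which is polynomial when $Q\ge6m^{c_2+1}$. □

When $\kappa_n$ is bounded, part (b) makes a fixed positive power of $\tau$ polynomial in expectation. This is the criterion for smoothed polynomial time used by Beier and Vöcking [2006] and adapted by Bläser and Manthey [2012]. For independent continuous noise, (2) gives $\omega\le\nu$ almost surely. Algorithm 1 thus also supplies an always-correct procedure for the $n$-agent claim of Gatti et al. [2013b].

For the lower bounds, let $Q=Q(m)\ge2$ be nondecreasing and computable in time polynomial in $m$. An algorithm *succeeds* within a time bound if, for every base game, it decides SNE existence in the $(\sigma,Q)$-perturbation within that time with probability at least $2/3$. The probability is over the noise and the algorithm's own coins.

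**Theorem 5.2.** *Assume rETH and fix $n\ge2$. Let $\sigma=1/40$ if $n=2$, and $\sigma=m^{-6}$ otherwise. There are constants $c,\kappa_0>0$ such that, if $\kappa_n\ge\kappa_0$ for all large $m$, no algorithm succeeds within time $O(m^{c\kappa_n})$.*

*Proof.* Write $\kappa(m)$ for the exponent at $(m,Q(m))$. Squaring its defining inequality at $m-1$, and using that $Q$ is nondecreasing, gives $\kappa(m)\le2\kappa(m-1)$.

Given a formula with $\ell$ clauses, $\ell$ large, take the least $m$ with $c_1\kappa(m)\log m\ge\ell$. Then $\kappa(m)\log m\le4\ell/c_1$. Encode the formula by Theorem 4.1 or 4.5, sample the noise, and run the supposed algorithm up to its time bound. Here $Q<m^2$, so sampling with negligible error takes time polynomial in $m$.

The answer is correct with probability at least $2/3-1/10-o(1)$, which repetition amplifies. If $\kappa_0$ is large in terms of $c$, the total time is $O(m^{c\kappa(m)})=O(2^{4c\ell/c_1})$. For small $c$ this contradicts rETH. □

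For $n\ge3$ and $Q=2$, the theorem gives a lower bound of $2^{\Omega(m\log m)}$. This also applies in the worst case, and it exceeds every polynomial in the number of support profiles.

**Theorem 5.3.** *Fix $n\ge3$ and $\varepsilon\in(0,1)$, and let $\sigma$ be the constant $\sigma_n$ of Theorem 4.6. If $Q\ge m^{1+\varepsilon}$, Algorithm 1 runs in time $m^{O(1/\varepsilon)}$ with probability at least $1-1/m$. If $Q\le m^{1-\varepsilon}$ for all large $m$, no algorithm succeeds within polynomial time unless NP = RP.*

*Proof.* In the first case $\kappa_n\le\lceil1/\varepsilon\rceil$, and Theorem 5.1 applies. In the second case, Theorem 4.6 would put 3-SAT in BPP, which implies NP = RP. □

## 6 Conclusions and future research

Discrete noise separates two agents from three. One random bit per payoff makes 2-agent SNE finding quasi-polynomial. With three or more agents, the problem remains NP-hard under randomized reductions up to $(1-\varepsilon)\log m$ bits. Under rETH, and at the magnitudes stated in Theorem 5.2, both trade-offs are tight up to constant factors in the exponent.

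Two questions remain for three or more agents. The first is the exact exponent at constant magnitude, particularly when $Q=m^{1+o(1)}$. The second is the least constant $c$ for which $m^c$ noise values give polynomial *expected* time.

## References

- B. Amiet, A. Collevecchio, M. Scarsini, Z. Zhong. Pure Nash equilibria and best-response dynamics in random games. arXiv:1905.10758, 2019.
- R. Aumann. Acceptable points in general cooperative n-person games. *Contributions to the Theory of Games IV*, 1959.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- M. Berthelsen, K. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.
- M. Bläser, B. Manthey. Smoothed complexity theory. arXiv:1202.1936, 2012.
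- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. arXiv:2007.10857, 2020.
- E. Braggion, N. Gatti, R. Lucchetti, T. Sandholm. Strong Nash equilibria and mixed strategies. arXiv:1502.05629, 2015.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games Econ. Behav.*, 2008.
- P. Dubey. Inefficiency of Nash equilibria. *Math. Oper. Res.*, 1986.
- N. Gatti, M. Rocco, T. Sandholm. On the verification and computation of strong Nash equilibrium. *AAMAS*, 2013a.
- N. Gatti, M. Rocco, T. Sandholm. On the complexity of strong Nash equilibrium: Hard-to-solve instances and smoothed complexity. arXiv:1304.1351, 2013b.
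- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- T. Tao, V. Vu. Smooth analysis of the condition number and the least singular value. *Math. Comp.*, 2010.
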